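# The Price of Latency and Commitment in Average-Reward Markovian Dynamic DCOPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Markovian Dynamic DCOP* (MD-DCOP), each constraint has a state that evolves under the values chosen by its agents. The optimal average reward presumes that all states are broadcast, and all values reassigned, before anything changes again. We ask what is lost when a broadcast takes $L$ steps and each assignment must be kept for $K$ steps. Suppose that each constraint changes with probability at most $\lambda$ per step, has at most $A$ transition distributions per state, and forgets its state in $O(1/\lambda)$ steps. (*i*) We give a controller that loses $O(A\lambda L+\sqrt{A\lambda(K-1)})$ per constraint, whatever the network size, the constraint graph and the number of local states. (*ii*) We show that the square root is necessary as soon as values can influence transitions. (*iii*) We show that the term $A\lambda L$ is necessary, up to the point where it becomes constant, for all $L$ above an absolute constant.

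## Introduction

Dynamic Distributed Constraint Optimization Problems (Dynamic DCOPs) describe teams whose coordination problem changes over time (Fioretto, Pontelli, and Yeoh 2018). Nguyen et al. (2014) introduced MD-DCOPs, in which the changes depend on the team's own decisions. Their Distributed RVI Q-learning algorithm broadcasts every local state and recomputes the assignment at every time step.

In a large network, some constraints will change during any broadcast. This does little harm when the changes are exogenous, since an assignment that was optimal for a recent snapshot is still nearly optimal. The argument fails for MD-DCOPs. An optimal policy may answer one change by altering the whole assignment, and the assignment shapes the future states. Feeding the policy an old snapshot is sure to give the right values only if nothing has changed. With $m$ constraints, the union bound for that event is vacuous once $m\lambda L\ge1$.

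We therefore ask whether slow change of each constraint suffices, however large the network is. We show that it does, and we determine the worst-case loss. Old information costs an amount linear in $\lambda L$, while holding an assignment costs the square root of $\lambda K$. Our controller needs no regularity of the optimal policy. It shows the policy an exact sample of the undelayed process, assembled mostly from delayed real transitions.

## Background: MD-DCOPs

An MD-DCOP has $m$ constraints. Constraint $i$ has a state $s_i$ in a finite set, and $s=(s_1,\dots,s_m)$. At each step the agents choose a joint value $d$ from a finite set $\mathbf D$. We write $d_i$ for its restriction to the scope of constraint $i$. Rewards and transitions are
$$F(s,d)=\sum_i f_i(s_i,d_i),\qquad P(s'\mid s,d)=\prod_i P_i(s_i'\mid s_i,d_i),$$
with $0\le f_i\le1$.

We allow any scopes, and we let static hard constraints restrict $\mathbf D$. Our lower bounds also hold for binary constraints without such restrictions: give the domain $\mathbf D$ to the center of a star with $m$ single-valued leaves. This changes none of the parameters below.

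As in Nguyen et al. (2014), the optimal average reward $\rho^*$ is assumed to satisfy
$$V^*(s)+\rho^*=\max_{d\in\mathbf D}\Big[F(s,d)+\sum_{s'}P(s'\mid s,d)V^*(s')\Big]\tag{1}$$
for some $V^*$. Let $\pi^*(s)$ be a maximizer.

## Motivating Domain

Consider the sensor network of Nguyen et al. (2014). A local state is the position of a target, which moves in response to the areas scanned by two sensors. Here $\lambda$ bounds the probability that a target moves in one step. With four areas per sensor, $A\le16$.

The latency $L$ is the time needed to flood a sighting through the network. The commitment $K$ is the time for which a sensor must stay pointed at one area. A designer would like to know whether faster communication or more frequent repointing is worth more, and whether the answer depends on the number of targets.

## MD-DCOPs with Latency and Commitment

We describe an MD-DCOP by three upper bounds.

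- The *change rate* $\lambda\in(0,1]$ satisfies $P_i(s_i\mid s_i,d_i)\ge1-\lambda$ for all $i,s_i,d_i$.
- The *modes* of a local state $s_i$ are the distinct distributions $P_i(\cdot\mid s_i,d_i)$. There are at most $A$ of them. One can always take $A$ to be the largest number of local joint values.
- The *influence* $H$ satisfies $|V^*(s)-V^*(s')|\le H$ whenever $s$ and $s'$ differ in one constraint.

**Definition 1** *An $(L,K)$-controller chooses a joint value at each time $t$ divisible by $K$ and keeps it for $K$ steps. The choice may depend on $s^0,\dots,s^{t-L}$ and on a shared random seed. The price of $(L,K)$ is*
$$\Delta(L,K)=\frac1m\Big(\rho^*-\sup\ \liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{t<N}F(s^t,d^t)\Big),$$
*where the supremum is over all $(L,K)$-controllers.*

Although $H$ concerns the global problem, a standard coupling bounds it locally.

**Lemma 1** *Suppose that for all $i$ and $d_i$, any two rows of $P_i(\cdot\mid\cdot,d_i)$ are within total variation distance $1-\delta$, where $\delta>0$. Then Equation 1 has a solution with $H=1/\delta$.*

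**Proof:** Suppose that $V$ changes by at most $1/\delta$ when one coordinate changes. Fix $d$ and two states that differ only at $i$. Their successors can be coupled to agree outside $i$, and to agree at $i$ with probability at least $\delta$. Their discounted backups therefore differ by at most $1+(1-\delta)/\delta=1/\delta$. Maximizing over $d$ preserves this bound, so every discounted optimal value function $V_\beta$ satisfies it. A subsequential limit of $V_\beta-V_\beta(s^0)$ and $(1-\beta)V_\beta(s^0)$ as $\beta\to1$ solves Equation 1. ■

## Buffered Replay

### Algorithm Description

The controller knows $\pi^*$ and can sample from each $P_i$. Assume $\lambda K\le1$. Let $\tau=L+K-1$, and let $T$ be the largest multiple of $K$ with $\lambda T\le1$, so that $T\ge1/(2\lambda)$.

Divide time into *blocks* of $K$ steps and *epochs* of $T$ steps. In each block, the seed selects one step uniformly and independently. Let $U(t)$ be the step selected in the block of $t$.

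In an epoch that starts at $t_0\ge\tau$, the controller builds a *virtual trajectory* $x^{t_0},\dots,x^{t_0+T}$ and plays
$$d^t=a^{U(t)},\qquad\text{where }a^u=\pi^*(x^u).$$
In earlier epochs it plays a fixed joint value.

A *visit* of constraint $i$ is a maximal stretch of the epoch on which $x_i$ is constant. Each visit has one initially empty first-in-first-out queue for each mode of the visited state. The entries, called *cards*, are next states. A card is a *move* if it differs from the visited state. Each constraint is *current*, *waiting* or *lost*.

**Step 1:** Set $u=t_0$ and $x^{t_0}=s^{t_0-\tau}$. All constraints are current.

**Step 2:** For each $i$, inspect the real transition from $s_i^{u-\tau}$ to $s_i^{u-\tau+1}$.

- If $i$ is current, append $s_i^{u-\tau+1}$ as a *reported* card to the queue of the mode $P_i(\cdot\mid x_i^u,d_i^{u-\tau})$. If the card is a move, $i$ becomes waiting.
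- If $i$ was already waiting and the real state changed, $i$ becomes lost.

**Step 3:** For each $i$, read the first unread card in the queue of the mode $P_i(\cdot\mid x_i^u,a_i^u)$, and let $x_i^{u+1}$ be its value. If there is no unread card, first append a *synthetic* card sampled from that mode.

- Reading a synthetic move makes $i$ lost.
- Reading a reported move makes a waiting constraint current.

**Step 4:** Increase $u$ and repeat Steps 2 and 3 until $u=t_0+T$. A lost constraint stays lost for the epoch.

This is an $(L,K)$-controller. A block starting at $t$ needs the virtual states up to $x^{t+K-1}$, which need the real states only up to $s^{t+K-1-\tau}=s^{t-L}$. Also $U(u-\tau)\le u$, so $d^{u-\tau}$ is already determined when virtual step $u$ begins. With the shared seed, every agent can run its own copy.

Two invariants follow by induction. If $i$ is current at the start of virtual step $u$, then $x_i^u=s_i^{u-\tau}$ and its present visit has no unread move. If $i$ is waiting, the visit has exactly one unread move, and its value is $s_i^{u-\tau}$.

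### Theoretical Properties

Fix an epoch. Let $\mathcal G$ consist of all selections $U$, the real states up to $s^{t_0-\tau}$, and the synthetic cards of earlier epochs. Index the possible queues by constraint, visit number, state and mode. After the epoch, extend each queue to an infinite sequence with independent samples from its mode.

**Lemma 2** *The virtual trajectory is a Markov chain with kernel $P(\cdot\mid x,\pi^*(x))$, independent of the epoch's selections $U$. Given $\mathcal G$ and $x^{t_0},\dots,x^u$, each card not read before step $u$ is distributed according to its mode.*

**Proof:** Reveal the real transitions and the synthetic cards in the order in which the algorithm handles them, one constraint at a time. Whenever a card is appended, its queue is determined by what has been revealed. Its conditional distribution is the mode of that queue. For reported cards, this follows from transition independence and the first invariant.

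Take finitely many queue positions and a bounded function of each. Form the product of these functions, replacing each by its mean as long as its position is unfilled. This product is a martingale. Hence, given $\mathcal G$, all cards are independent and distributed according to their modes.

The position read next is determined by $x^{t_0}$ and the cards read so far, and no position is read twice. So the unread cards keep their joint distribution, and the trajectory has the stated kernel. Its law given $\mathcal G$ depends only on $x^{t_0}$, which is independent of the epoch's selections. ■

Next we compare the supply of cards with the demand. Consider a visit of constraint $i$ to a state $z$, starting at $u_0$. For a mode $p$, let $\chi_p(d)$ indicate that $P_i(\cdot\mid z,d_i)=p$. For $u$ up to the time at which the visit or the epoch ends, define
$$b_p(u)=\max_{u_0\le v\le v'\le u}\Big|\sum_{w=v}^{v'-1}\big(\chi_p(d^{w-\tau})-\chi_p(a^w)\big)\Big|.$$

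**Lemma 3** *Given the virtual trajectory, the expectation of $\sum_p b_p(u)$ is at most*
$$B=A(\tau+2K-2)+4\sqrt{A(K-1)T}.$$

**Proof:** Replacing $d^{w-\tau}$ by $d^w$ changes a sum over an interval by at most $\tau$. Dropping incomplete blocks at its ends changes it by at most $2(K-1)$.

A complete block with $n$ steps satisfying $\chi_p(a^w)=1$ contributes $K\chi_p(a^U)-n$. By Lemma 2, these contributions are independent, with mean zero and variance $n(K-n)\le(K-1)n$.

What remains of the sum is a difference of two partial sums of these contributions. By Doob's $L^2$ inequality, its expected maximum absolute value is at most $4\sqrt{(K-1)n_p}$, where $n_p$ counts the steps of the visit that use mode $p$. Since $\sum_p n_p\le T$, the Cauchy–Schwarz inequality completes the proof. ■

**Lemma 4** *For every $i$ and $t_0\le u\le t_0+T$, we have $\Pr[x_i^u\ne s_i^{u-\tau}]\le5\lambda B$.*

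**Proof:** **Step 1:** We bound the probability of waiting. Since queue $p$ last had no unread card, every card read from it has been a reported one. It therefore holds at most $b_p(u)$ unread cards at the start of step $u$.

If $i$ is waiting, then for some $p$ a move lies among the next $b_p(u)$ positions of queue $p$. The numbers $b_p(u)$ are determined by $\mathcal G$ and $x^{t_0},\dots,x^u$. By Lemmas 2 and 3, this event has probability at most $\lambda B$. The expected number of steps that $i$ begins as waiting is thus at most $T\lambda B\le B$.

**Step 2:** We count the synthetic cards drawn while $i$ is not lost. Consider the last such card in one queue. Up to that moment, the number of synthetic cards equals the number of reads minus the number of reports, and a report is omitted only in a step begun as waiting.

The count for a visit is therefore at most the final value of $\sum_p b_p$ plus the number of its steps begun as waiting. The expected number of visits is at most $1+\lambda T\le2$. As Lemma 3 is conditional on the trajectory, the expected count for the epoch is at most $2B+B$.

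**Step 3:** Each such synthetic card, and each step begun as waiting, makes $i$ lost with conditional probability at most $\lambda$. So $i$ is lost with probability at most $4\lambda B$. It is therefore current with probability at least $1-5\lambda B$. ■

**Theorem 1** *Every MD-DCOP satisfies*
$$\Delta(L,K)\le(1+\lambda H)\Big(10A\lambda L+70\sqrt{A\lambda(K-1)}\Big).$$

**Proof:** We may assume $A\lambda(K-1)\le1/2$, since otherwise the bound exceeds 1. Then $\lambda K\le1$, and Buffered Replay is defined.

Comparing $s_i^t$, $s_i^{t-\tau}$, $x_i^t$ and $x_i^{U(t)}$ in turn gives
$$\Pr[s_i^t\ne x_i^{U(t)}]\le\lambda\tau+5\lambda B+\lambda(K-1)\le6\lambda B.$$
So the expected reward of the epoch is at least $\mathbb E\sum_tF(x^{U(t)},a^{U(t)})-6\lambda BmT$. By Lemma 2, Equation 1 and Lemma 4,
$$\begin{aligned}
\mathbb E\sum_tF(x^{U(t)},a^{U(t)})&=\mathbb E\sum_uF(x^u,a^u)\\
&=T\rho^*+\mathbb EV^*(x^{t_0})-\mathbb EV^*(x^{t_0+T})\\
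&\ge T\rho^*+\mathbb EV^*(s^{t_0-\tau})-\mathbb EV^*(s^{t_0+T-\tau})-5\lambda BmH.
\end{aligned}$$
The $V^*$ terms telescope over epochs. Since $T\ge1/(2\lambda)$, we obtain $\Delta(L,K)\le\lambda B(6+10\lambda H)$. Finally, $\lambda B\le A\lambda L+7\sqrt{A\lambda(K-1)}$. ■

## Lower Bounds

### Overwrite Instances

In an *overwrite instance*, each constraint is *written* independently with probability $\lambda$ at each step. A write draws a new state from a distribution that depends only on $d_i$. A write at step $t$ first appears in $s^{t+1}$.

The joint value includes a *declaration* $\hat s$, taken from a restricted set. Constraint $i$ earns 1 if $s_i=\hat s_i$. Otherwise it earns 0 and counts as an *error*. By Lemma 1, we may take $H=1/\lambda$.

The simplest example is the *one-bit instance*: one constraint, overwritten by a uniform bit, with either declaration allowed. Information of age $r$ gives error probability at least $(1-(1-\lambda)^r)/2$. Hence $\Delta(L,1)=\Omega(\min\{1,\lambda L\})$, and $\Delta(0,K)=\Omega(\min\{1,\lambda K\})$ for $K\ge2$.

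Below, long-run averages are taken along any sequence of horizons on which the averages involved converge.

The bounds also hold with strictly positive transitions, as assumed by Nguyen et al. (2014). To see this, replace each written state by a uniform one with a small probability $\eta$. By Equation 1, this lowers $\rho^*$ by at most $m\lambda\eta H=m\eta$. Our proofs allow a restricted controller to see, with its latency, which constraints were written. It can then simulate the replacements itself, so they improve its reward by at most $m\eta$.

### The Price of Commitment

If $A=1$, the transitions ignore the agents. Solving the latest available snapshot then gives $\Delta(L,K)\le\lambda(L+K-1)$. A second mode changes the exponent.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $A,K\ge2$ and all $\lambda$, some overwrite instance has*
$$\Delta(0,K)\ge c\min\{1,\sqrt{A\lambda K}\}.$$

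We use a consequence of the Wasserstein form of the Berry–Esseen theorem (Chen, Goldstein, and Shao 2011). If $X_j$ are independent and centered, with $|X_j|\le b$ and total variance $\sigma^2$, then
$$\mathbb E\Big|\sum_jX_j\Big|\ge\sqrt{2/\pi}\,\sigma-3b.\tag{2}$$

**Proof:** Let $\varepsilon$ be a small absolute constant. If $\lambda K>\varepsilon/2$, use the one-bit instance. Otherwise replace $A$ by $\min\{A,\lfloor\varepsilon/(\lambda K)\rfloor\}$, so that $A\ge2$ and $A\lambda K\le\varepsilon$.

**Step 1:** We construct the instance. Local states are labels in $[A]$. For every function $g:[N]\to[A]$ there is a group of $n$ constraints, where $A$ divides $n$. A joint value consists of a *pattern* $k\in[N]$ and a declaration that uses each label $n/A$ times in each group. Under pattern $k$, a write in group $g$ produces the label $g(k)$.

The least possible fraction of errors in a group is the total variation distance between its label frequencies and the uniform distribution. The frequency $e^t$ of label $\alpha$ in group $g$ satisfies
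$$e^{t+1}=(1-\lambda)e^t+\lambda\mathbf 1[g(k^t)=\alpha]+\zeta^t,$$
where $\zeta^t$ is a martingale difference of variance at most $\lambda/n$. The accumulated noise thus has variance at most $1/n$ under every controller.

Let $w_k^t=\sum_{u<t}\lambda(1-\lambda)^{t-1-u}\mathbf 1[k^u=k]$. Averaging over all groups, the expected least fraction of errors at time $t$ is within $A/(2\sqrt n)+o(1)$ of $\mathbb E\Phi(w^t)$. Here
$$\Phi(w)=\frac A2\,\mathbb E_\xi\Big|\sum_kw_k\xi_k\Big|,$$
and the $\xi_k$ are independent centered Bernoulli$(1/A)$ variables.

**Step 2:** An unrestricted controller cycles through the patterns and declares optimally. Then
$$\|w^t\|_2^2\to\frac{\lambda}{2-\lambda}\cdot\frac{1+(1-\lambda)^N}{1-(1-\lambda)^N}.$$
For small $\varepsilon$ and large $N$ and $t$, this gives
$$\Phi(w^t)\le\tfrac12\sqrt{A-1}\,\|w^t\|_2\le0.36\sqrt{(A-1)\lambda}.$$

**Step 3:** A $(0,K)$-controller uses one pattern per block. Let $v^t$ list the total weights of the blocks before time $t$, including the incomplete one. Then $w^t$ arises by merging entries of $v^t$.

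Merging cannot decrease $\Phi$. Indeed, for any remainder $Y$, the sum $Y+v_1\xi_1+v_2\xi_2$ is a convex combination of $Y+(v_1+v_2)\xi_1$ and $Y+(v_1+v_2)\xi_2$.

Put $\beta=1-(1-\lambda)^K$. The entries of $v^t$ are at most $\beta\le\lambda K$, and $\liminf_t\|v^t\|_2^2\ge(1-\beta)^2\beta/(2-\beta)$. By Equation 2, for small $\varepsilon$ and large $t$,
$$\Phi(w^t)\ge\sqrt{\frac{A-1}{2\pi}}\,\|v^t\|_2-\frac32A\lambda K\ge0.27\sqrt{(A-1)\lambda K}.$$
Since $0.36/\sqrt K<0.255$, taking $n$ large gives $\Delta(0,K)\ge0.01\sqrt{(A-1)\lambda K}$. ■

### The Price of Latency

An overwrite instance is *slotted* if it has three properties.

- Each local state has a *slot*.
- The joint value at time $t$ names a slot $k^t$, which every state written at that step receives.
- Every allowed declaration has $m$ distinct slots.

Fix an $(L,1)$-controller with $L\ge1$. Let $\ell$ be its long-run average number of errors. Let $\theta$ be the long-run average of $\Pr[k^t=k^{t+r}]$, with $r$ uniform in $\{-L,\dots,L\}$. Put $\ell_0=\binom m2\lambda/(2-\lambda)$.

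**Lemma 5** *In a slotted instance, $\ell\ge(2L+1)\ell_0(\theta-5m\lambda L)$.*

**Proof:** Call two constraints *close* if their latest writes are at most $L$ steps apart. In the long run, the signed difference of these two times equals $r$ with probability $\frac{\lambda}{2-\lambda}(1-\lambda)^{|r|}$.

If $t_1\le t_2\le t_1+L$, the pair $(k^{t_1},k^{t_2})$ is independent of which constraints are written at steps $t_1$ and later. So a given pair of constraints is close and shares a slot with average probability at least
$$\frac{(2L+1)\lambda}{2-\lambda}(\theta-\lambda L).$$
A pair is close with probability at most $(2L+1)\lambda/(2-\lambda)$. Given this, some third constraint is close to one of its members with probability at most $m(3L+1)\lambda\le4m\lambda L$.

The close pairs with no such third constraint are disjoint. Each one that shares a slot forces an error. Summing over pairs proves the claim. ■

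**Theorem 3** *There is an absolute constant $c>0$ such that, for all $A,L\ge1$ and all $\lambda$, some overwrite instance has*
$$\Delta(L,1)\ge c\min\{1,A\lambda L,\sqrt{\lambda L}\}.$$

**Proof:** Let $m=\min\{A-1,\lfloor(100\lambda L)^{-1/2}\rfloor\}$. If $m<2$, the one-bit instance suffices. Otherwise let the local states be $m+1$ slots. A joint value declares $m$ distinct slots and names the remaining one.

An unrestricted controller always names a slot absent from the state and declares optimally. Two written constraints then share a slot only if their latest writes were simultaneous. It makes at most $\ell_0$ errors on average.

Now take an $(L,1)$-controller. If it makes no error at two times, and no write occurs between them, it names the same slot at both. Hence $\theta\ge1-2\ell-m\lambda L$. We have $(2L+1)\ell_0\le0.015$ and $6m\lambda L\le0.03$, so Lemma 5 gives $\ell\ge0.9(2L+1)\ell_0$. Therefore
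$$\Delta(L,1)\ge L\ell_0/m\ge(m-1)\lambda L/4.\qquad■$$

When many slots are free, a controller can avoid collisions by alternating among them. To pass $\sqrt{\lambda L}$, we prevent this by making each write depend on the outcomes of earlier ones. We use tree codes.

**Theorem 4 (Schulman 1996)** *For every finite alphabet $\Gamma$ and every $\alpha>0$, there is a finite alphabet $\Sigma$ such that, for every $n$, some map $h$ from strings over $\Gamma$ to $\Sigma$ has the following property. If $y,y'\in\Gamma^n$ first differ at position $j$, and $j<k\le n$, then $h(y_{<r})=h(y'_{<r})$ for at most $\alpha(k-j)$ of the indices $r\in(j,k]$.*

Take $|\Gamma|=2^{384}$ and $\alpha=1/256$. A *record* is a triple $(k,z,\nu)\in[n]\times\Sigma\times\Gamma$, and its slot is $k$. It *fits* a word $y\in\Gamma^n$ if $z=h(y_{<k})$ and $\nu=y_k$. In a sequence of records, a record is *forced* if all words fitted by all its predecessors have the same letter at its slot.

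**Lemma 6** *Take a sequence of records that have distinct slots and fit a common word. After deleting at most $\alpha n$ of its unforced records, the remaining unforced records have increasing slots.*

**Proof:** Let the slots be $k_1,\dots,k_q$. Let $\phi_r$ be the first position at which two words fitted by the first $r$ records differ, or $n+1$ if there is only one such word. Put $\phi_{q+1}=n+1$. The sequence $\phi_r$ is nondecreasing, and $k_r\ne\phi_r$. An unforced record has $k_r\ge\phi_{r-1}$.

The unforced records with $k_r<\phi_r$ lie in the successive disjoint intervals $[\phi_{r-1},\phi_r)$, so their slots increase.

If instead $k_r>\phi_r$, then $k_r\in(\phi_{r'},\phi_{r'+1}]$ for some $r'\ge r$. Two words fitted by the first $r'$ records first differ at $\phi_{r'}$, and they have equal code symbols at $k_1,\dots,k_{r'}$. By Theorem 4, at most $\alpha(\phi_{r'+1}-\phi_{r'})$ of these slots lie in that interval. Summing over $r'$ gives at most $\alpha n$ records. ■

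**Theorem 5** *There are absolute constants $c>0$ and $L_0$ such that, for all $A\ge1$, $L\ge L_0$ and $\lambda$, some overwrite instance has*
$$\Delta(L,1)\ge c\min\{1,A\lambda L\}.$$

**Proof:** **Step 1:** We construct a slotted instance. Let $m$ be a large multiple of 64 with $m\lambda L\le1$, and let $n=4m$. Local states are records. A joint value names a pair $(k,z)$, and a write produces $(k,z,\nu)$ with $\nu$ uniform. A declaration must have distinct slots, and at least $m/4$ of its records must fit a common word. There are $4m|\Sigma|$ modes.

**Step 2:** We describe an unrestricted controller. It sweeps repeatedly through the slots, building a new word $y$ in each sweep. If slot $k$ occurs in the state, it sets $y_k$ arbitrarily and skips the slot at once. Otherwise it names $(k,h(y_{<k}))$ until a write occurs, copies $y_k$ from one new record, and moves on. A complete sweep contains at least $3m$ steps with a write.

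Let $Z$ count the constraints whose latest write shared its step with another write. Then $\mathbb EZ\le m^2\lambda$. The other written constraints have distinct slots, and each fits the word of its sweep.

By Chernoff bounds, with probability $1-e^{-\Omega(m)}$ the last $\lceil2/\lambda\rceil$ steps contain at most $3m$ writes, which reach at least $3m/4$ constraints. These writes belong to at most two sweeps.

If also $Z\le m/4$, at least $m/4$ of the constraints written alone fit one word. The controller can then declare all constraints written alone truthfully. If $Z>m/4$, it makes at most $m\le4Z$ errors. Its long-run average number of errors is thus at most
$$4m^2\lambda+me^{-\Omega(m)}.\tag{3}$$

**Step 3:** Now take an $(L,1)$-controller with $\ell\le m/16$, and put $j=m/64$. We show that it often makes $2j$ writes with increasing slots.

Consider the window of $W=L\lceil4/(\lambda L)\rceil$ steps before time $t$, so that $4\le\lambda W\le4.5$. With probability $1-e^{-\Omega(m)}$, it contains at most $5m$ writes and misses at most $m/16$ constraints. By Markov's inequality, time $t$ has at most $m/8$ errors with probability at least $1/2$, on average over $t$.

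When both events hold, at least $m/4-m/8-m/16=4j$ writes in the window produce records that have distinct slots and fit one word. Order them by time, breaking ties by constraint index.

Few of these records can be forced. Condition on the seed, the history before the window, and which constraints are written when. Reveal the letters $\nu$ in order. Within a fixed subsequence of writes, whether a record is forced, and to which letter, is determined before its own letter is revealed. So the subsequence fits one word and has at least $j$ forced records with probability at most $|\Gamma|^{-j}$. A union bound over at most $2^{5m}$ subsequences gives $2^{-m}$.

Outside this event, Lemma 6 with $\alpha n=j$ leaves $2j$ writes with increasing slots.

**Step 4:** We deduce that the controller repeats slots. Split the window into $R=W/L$ rounds of $L$ steps. All slots named in a round are determined before any write of that round is seen. Call a step *heavy* if its slot is named at least $\gamma L$ times in its round, and *light* otherwise.

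We bound the probability of $j$ writes with increasing slots at light steps. There are at most $2^{4m}$ choices of slots. The number of nondecreasing sequences of rounds is
$$\binom{R+j-1}{j}\le\Big(\frac{6e}{j\lambda L}\Big)^j.$$
Within a round, distinct slots occupy disjoint sets of steps. Conditioning round by round, each choice is realized with probability at most $(\gamma Lm\lambda)^j$. The total is at most $2^{4m}(384e\gamma)^j$, which is at most $2^{-m}$ for a small absolute constant $\gamma$.

Hence, for large $m$, the window has at least $j$ writes at heavy steps with average probability at least $1/3$. Whether a step is heavy is determined before its writes. So the expected number of heavy steps is on average at least $j/(3m\lambda)\ge W/1000$. This gives $\theta\ge\theta_0:=\gamma/3000$.

**Step 5:** Suppose that $m\lambda L\le\theta_0/10$. Lemma 5 then gives $\ell\ge\theta_0m^2\lambda L/8$, and this inequality holds trivially if $\ell>m/16$. Subtracting the bound in Equation 3 yields
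$$\Delta(L,1)\ge\theta_0m\lambda L/16,$$
provided that $L\ge L_0:=128/\theta_0$, that $m^2\lambda L\ge1$, and that $m$ is at least an absolute constant $m_0$.

Let $m$ be the largest multiple of 64 not exceeding $\min\{A/(4|\Sigma|),\theta_0/(10\lambda L)\}$. Then $\min\{1,A\lambda L\}=O((m+1)\lambda L)$. If $m<m_0$, the one-bit instance suffices. If $m\ge m_0$ and $m^2\lambda L<1$, Theorem 3 suffices. In the remaining case, the displayed bound applies. ■

**Corollary 1** *Let $A\ge2$. The supremum of $\Delta(L,K)$ over MD-DCOPs with parameters $\lambda$, $A$ and $H=1/\lambda$ is*
$$\Theta\Big(\min\big\{1,\ A\lambda L+\sqrt{A\lambda(K-1)}\big\}\Big),$$
*except possibly when $K=1$, $L<L_0$ and $A^2\lambda L>1$ all hold.*

**Proof:** Combine Theorems 1, 2, 3 and 5 with $\Delta(L,K)\ge\max\{\Delta(L,1),\Delta(0,K)\}$. If $K\ge2$ and $L<L_0$, Theorem 2 alone gives the lower bound. ■

## Related Work

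**Related DCOP Models:** The MD-DCOP model and its constraint-based transition independence are due to Nguyen et al. (2014). Our proofs use that independence, but not their convergence theorem. Petcu and Faltings (2007) study commitment deadlines and solution stability in dynamic DCOPs. Moeller and Krishnamachari (2026) study how the freshness and scope of observations combine in a team tracking model. In our setting, the loss also arises through the effect of values on later states.

**Related MDP Models:** A delayed MDP reduces to an MDP on augmented states (Katsikopoulos and Engelbrecht 2003), and one extra step of delay can cost a constant (Chen et al. 2023). Walsh et al. (2009) give guarantees when the global transition is nearly deterministic, which here requires $m\lambda$ to be small.

The closest bounds are those of Liotet et al. (2022) for delay and Metelli et al. (2020) for held actions. Their smoothness bounds depend on a Lipschitz constant of the policy. In an MD-DCOP with Hamming distances, that constant can be as large as the number of agents. Theorem 1 uses only the Lipschitz constant of $V^*$, which Lemma 1 bounds from the local transitions. Zhong (2026) studies the cost of holding actions in jump control. We know of no earlier bound for MD-DCOPs that vanishes uniformly in $m$.

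**Related Techniques:** Joulani, György, and Szepesvári (2013) feed delayed bandit outcomes to an undelayed algorithm through per-action queues, and we borrow this idea. The representation of outcomes as pre-sampled stacks is standard (Lattimore and Szepesvári 2020). Hong et al. (2023) steer restless bandits with virtual copies of single-arm policies. Our addition is to reorder transitions separately at each constraint under one arbitrary global policy, and to bound how far real and virtual states separate. The instance of Theorem 5 is inspired by blockchain forks (Nakamoto 2008) and proofs of sequential work (Mahmoody, Moran, and Vadhan 2013).

## Conclusions

We asked what an MD-DCOP loses when broadcasts and reassignments take time. For constraints that forget their state in $O(1/\lambda)$ steps, latency costs order $A\lambda L$ per constraint and commitment costs order $\sqrt{A\lambda(K-1)}$. At a given latency, neither grows with the network.

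The lower bounds hold even when the model is known, so they apply to learning algorithms too. The upper bound assumes access to $\pi^*$ and to local simulators, and it does not reduce the cost of computing $\pi^*$. We have not determined the best dependence on $\lambda H$ when it is large, nor settled the case excluded from Corollary 1, where our constant $L_0$ is very large. The lower bounds use hard constraints or one agent with a large domain, so more restricted networks may lose less.
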